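# Recovering the Expert's True Cost in Zero-Sum Games by Changing the Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when inverse reinforcement learning (IRL) can recover the true cost of an expert who plays a zero-sum game against a disturbance. One feedback gain never determines that cost. We observe the same expert on the same plant, once without an adversary and then against adversaries that enter through channels $D_1,\dots,D_N$. The worst-case disturbances are never observed. Suppose there are at least two channels, each no wider than $B$ and together at least as wide. For every controllable pair $(A,B)$, every positive definite cost and almost every choice of channels, the state weight, input weight and attenuation level are determined up to a common scale if and only if $[B,D_1,\dots,D_N]$ has full row rank. With $n$ states and $m$ inputs, $\lceil n/m\rceil$ well-chosen demonstrations suffice, and a Lyapunov equation and semidefinite programs then return the cost exactly. For analytic nonlinear plants, the rank condition becomes the absence of common first integrals. If the channel may depend on the state, two demonstrations determine an arbitrary analytic state cost in any dimension.

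## I. Introduction

A controller designed against non-cooperative disturbances solves a zero-sum game [2]. The designer's intent consists of a state weight, an input weight and an attenuation level, which measures how seriously the adversary is taken. Xue, Lian, Fan, Chai and Lewis [1] asked how a learner can reconstruct this intent from an expert's behavior. Their algorithm fixes the input weight and attenuation level in advance and seeks a state weight that reproduces the expert's gain. As they point out [1, Th. 5], the result need not be the expert's cost. This matters because the gain itself can be found by regression. What a cost adds is prediction under new conditions, and costs that agree on one problem can disagree on the next.

Non-uniqueness has been part of inverse optimal control since Kalman [3]. Consistent costs have been characterized for regulators [4], $H_\infty$ control [5], and games in which every player's strategy is observed [6], [7]. Convex programs can select one from data [8]. Recent work recovers true weights from time-varying finite-horizon gains under a structural assumption [9], or bounds the loss when a consistent cost is transferred to nearby dynamics [10]. A stationary game presents two obstructions. Potential shaping changes the cost without changing behavior [11], and concern about an adversary can be imitated by different preferences [12].

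In Markov decision processes, shaping can be removed by observing the expert under several transition laws [13]–[15]. Liu and Lin [16] give sharp counts for finite dynamic games with observed rival policies. These problems are linear in the unknown reward. In the setting of [1], the expert guards against a worst-case disturbance that need never occur. That strategy is hidden, depends on the unknown cost, and enters the equations quadratically. The consistent costs can therefore form a disconnected set, and a linear rank test does not by itself establish uniqueness.

This paper shows that the adversary can remove both obstructions. We keep the undisturbed plant fixed and change only where the disturbance enters. The same equations describe a risk-sensitive expert under different noise covariances [17], and changes of noise level have been used to detect risk sensitivity in human movement [18]. The results are as follows.

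1. The input weight, relative to the attenuation level, solves an explicit Lyapunov equation (Theorem 1).
2. Under a minimum-phase condition that the choice of channels can ensure, convex programs recover the hidden strategies and the true state weight (Theorem 2).
3. For almost every family of channels as in the abstract, the only remaining ambiguity is shaping by potentials that neither player can affect directly (Theorem 3). No genericity is required of the plant or the cost.
4. This description extends to nonlinear plants and nonparametric state costs (Theorem 4). With a state-dependent channel, two demonstrations suffice (Theorem 5).

We use the classical relation between matrix inequalities, Riccati equations and spectral factors [19], whose nonlinear counterpart is studied in [20]. To our knowledge, the identification results are new.

**Notations.** $\|\cdot\|$ is the Euclidean or induced norm, and $\|u\|_R^2=u^TRu$. The symbols $\succ,\succeq$ order symmetric matrices, and $\dagger$ denotes the pseudoinverse. "Null" and "almost every" refer to Lebesgue measure.

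## II. IRL Problem Formulation

### A. Target optimal control

Consider an expert agent

$$\dot x=Ax+Bu+Dd,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ d\in\mathbb R^z, \tag{1}$$

where $(A,B)$ is controllable and $\operatorname{rank}B=m<n$. We call $D$ a *channel* of width $z$. The expert minimizes, against $d$, the cost

$$\int_0^\infty\big(x^TQx+u^TRu-\gamma^2d^Td\big)\,dt,\qquad Q\succ0,\ R\succ0,\ \gamma>0 .$$

Its input is $u=-Kx$ and the worst disturbance is $d=Lx$, where

$$A^TP+PA+Q-K^TRK+\gamma^2L^TL=0,\qquad K=R^{-1}B^TP,\quad L=\gamma^{-2}D^TP. \tag{2}$$

The channel is *admissible* if the game algebraic Riccati equation (GARE) (2) has a solution $P\succeq0$ with $A-BK+DL$ Hurwitz. We then write $P(D),K(D),L(D)$. Two standard facts will be used [2], [21].

**(F1)** An equation $\hat A^TX+X\hat A+XWX+\hat Q=0$, with $W,\hat Q$ symmetric, has at most one symmetric solution for which $\hat A+WX$ is Hurwitz. By the implicit function theorem, this stabilizing solution exists on an open set of coefficients and is analytic there.

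**(F2)** A channel is admissible if and only if some stabilizing state feedback makes the $H_\infty$ norm from $d$ to $(Q^{1/2}x,R^{1/2}u)$ less than $\gamma$. In that case $P\succ0$ and $A-BK$ is Hurwitz.

Thus the set $\mathcal A_z$ of admissible channels of width $z$ is open. It contains the segment from $0$ to each of its points, so it is connected. The channel $\epsilon B$ is admissible whenever $\epsilon^2R\prec\gamma^2I$, since (2) is then an ordinary regulator equation.

Multiplying $(Q,R,\gamma^2)$ by a positive constant changes no strategy. **From now on $\gamma=1$**, so $Q$ and $R$ stand for $Q/\gamma^2$ and $R/\gamma^2$. We call $\theta=(Q,R)$ the expert's *intent*.

### B. Learner observations and identification problem

**Assumption 1.** The expert keeps one intent $\theta$ and demonstrates the gains $K_j=K(D_j)$ for admissible channels $D_0=0,D_1,\dots,D_N$. Channel $D_j$ has width $z_j$. Demonstration $0$ is called *nominal*.

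**Assumption 2.** The learner knows $A,B,D_j,K_j$. It does not know $\theta$, the value matrices $P_j=P(D_j)$, or the worst-case gains $L_j=L(D_j)$.

Section III-D obtains the known quantities from trajectories.

**Definition 1.** The *identified set* $\mathcal I$ consists of all intents $\tilde\theta$ for which every $D_j$ is admissible and yields the gain $K_j$. The intent is *identified* if $\mathcal I=\{\theta\}$. Quantities belonging to $\tilde\theta$ carry a tilde.

### C. Unavoidable non-uniqueness

Define the shaping class

$$\mathcal T=\big\{(Q-A^TY-YA,\ R):\ Y=Y^T,\ Y[B,D_1,\dots,D_N]=0,\ Q-A^TY-YA\succ0\big\}.$$

The next statement records the two known obstructions in the present notation.

**Proposition 1.** i). $\mathcal T\subseteq\mathcal I$, and all its members have the same gains $L_j$. Its dimension is $\nu(\nu+1)/2$, where $\nu=n-\operatorname{rank}[B,D_1,\dots,D_N]$. ii). A single demonstration, in any channel, never identifies the intent.

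**Proof:** i). The matrix $P_j+Y$ solves the modified GARE with the same $K_j$ and $L_j$. It satisfies a strict Lyapunov inequality for the Hurwitz matrix $A-BK_j$, so it is positive definite. If $A^TY+YA=0$ and $YB=0$, then $YA^iB=(-A^T)^iYB=0$ for all $i$, and controllability gives $Y=0$. This proves the dimension formula.

ii). Take the unnormalized weights $Q+(1-\tilde\gamma^{-2})PDD^TP$ and $R$, with level $\tilde\gamma\ge1$. The same $P$ solves (2) and gives the same $K$. It is stabilizing for all large $\tilde\gamma$ because $A-BK$ is Hurwitz. The normalized input weight is now $R/\tilde\gamma^2$. $\square$

## III. Model-Based IRL Framework

Let $U_j=P_j-P_0$, the increase in value caused by adversary $j$. Subtracting the nominal GARE from the $j$th eliminates $Q$:

$$\mathcal M_j(U_j)=L_j^TL_j,\qquad\text{where }\ \mathcal M_j(U)=K_j^TRK_j-K_0^TRK_0-A^TU-UA. \tag{3}$$

The definitions of the gains also give

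$$B^TU_j=R(K_j-K_0),\qquad L_jB=D_j^TK_j^TR,\qquad P_0D_j=L_j^T-U_jD_j. \tag{4}$$

We use these relations to find first $R$, then $U_j$ and $L_j$, and finally $P_0$ and $Q$.

### A. Input weight and attenuation level

The following $m\times m$ matrices are known to the learner:

$$M=\sum_{j=1}^N\Big[(K_j-K_0)AB-\tfrac12(K_jB)^2+\tfrac12(K_0B)^2\Big],\qquad C=\sum_{j=1}^NK_jD_jD_j^TK_j^T .$$

**Theorem 1.** If $C\succ0$, then $M$ is Hurwitz and $S=R^{-1}$ is the unique solution of

$$MS+SM^T+C=0. \tag{5}$$

In particular, every $\tilde\theta\in\mathcal I$ has $\tilde R=R$.

**Proof:** Multiply (3) by $SB^T$ on the left and $BS$ on the right. By (4),

$$SB^TU_jABS=(K_j-K_0)ABS,\qquad SB^TL_j^TL_jBS=K_jD_jD_j^TK_j^T .$$

The matrix $RK_jB=B^TP_jB$ is symmetric, so $SB^TK_j^TRK_jBS=(K_jB)^2S$, and this product is symmetric too. Summing over $j$ gives (5). Since $S\succ0$ and $C\succ0$, Lyapunov's theorem shows that $M$ is Hurwitz. Hence the solution is unique. The same equation holds for $\tilde R^{-1}$. $\square$

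### B. Hidden disturbance strategy

Equation (3) is a spectral factorization problem for $L_j$. To describe its solutions, choose coordinates $x=(\xi,v)$ in which $B=[0,I_m]^T$. Write the first block row of $A$ as $[A_{11},A_{12}]$. The pair $(A_{11},A_{12})$ is controllable.

**Definition 2.** A *factorization* of $L\in\mathbb R^{z\times n}$, $z\le m$, is a pair $(\Lambda,G)$ such that

$$L=\Lambda[-G,\ I_m],\qquad \operatorname{rank}\Lambda=z.$$

Its *zero matrix* is $Z=A_{11}+A_{12}G$. The gain $L$ is *minimum phase* if it has a factorization with $Z$ Hurwitz.

Necessarily $\Lambda=LB$. On the subspace $v=G\xi$, one has $Lx=0$ and the undisturbed plant gives $\dot\xi=Z\xi$. If $L^*$ has a factorization $(\Lambda^*,G^*)$, then every nearby $L=[L',\Lambda]$ has the nearby factorization given by

$$G=G^*-\Lambda^\dagger(L'+\Lambda G^*). \tag{6}$$

In particular, the minimum-phase property is open.

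### C. Reconstruction of the cost

**Algorithm 1: Exact IRL for expert-learner zero-sum games.**

**Step 1 (Input weight).** Solve (5) and set $R=S^{-1}$.

**Step 2 (Value increments).** For $j=1,\dots,N$, let $U_j$ solve the semidefinite program

$$\min_{U=U^T}\operatorname{tr}U\quad\text{subject to}\quad B^TU=R(K_j-K_0),\quad \mathcal M_j(U)\succeq0. \tag{7}$$

**Step 3 (Worst disturbances).** Set $\Lambda_j=D_j^TK_j^TR$ and $L_j=(\Lambda_j^T)^\dagger B^T\mathcal M_j(U_j)$.

**Step 4 (State weight).** Solve

$$P_0[B,D_1,\dots,D_N]=[K_0^TR,\ L_1^T-U_1D_1,\ \dots,\ L_N^T-U_ND_N]$$

and set $Q=K_0^TRK_0-A^TP_0-P_0A$.

### D. Data-driven implementation

Each $K_j$ is determined by the expert's inputs at $n$ linearly independent states. As in [1], let the learner record its own state, input and disturbance in channel $j$. On every sampling interval,

$$x(t+T)-x(t)=[A,\ B,\ D_j]\int_t^{t+T}[x^T,u^T,d^T]^T\,d\tau .$$

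If the integrals span $\mathbb R^{n+m+z_j}$, these equations determine $A,B,D_j$. This route identifies the model, but it needs no probing noise in the expert's input. The recorded disturbances need not be the worst ones.

## IV. Analysis of Algorithm 1 and Uniqueness

### A. Exactness analysis

We first find channels with the properties that the algorithm needs.

**Lemma 1.** Let $z\le m$.

i). If $D=B\Gamma$ is admissible and $\Gamma$ has full column rank, then $L(D)$ is minimum phase.

ii). Let $p(\Lambda,G)$ be a nonzero polynomial. For almost every $D\in\mathcal A_z$, the gain $L(D)$ has a factorization with $p\ne0$.

iii). If $z<m$, then $L(D)$ is minimum phase for almost every $D\in\mathcal A_z$.

iv). If $\sum_{j\ge1}z_j\ge m$, then $C\succ0$ for almost every admissible family. Also, $C\succ0$ whenever $D_1$ is close enough to an admissible $\epsilon B$, $\epsilon>0$.

**Proof:** i). Partition $P=P(D)$, and put $G=-P_{22}^{-1}P_{21}$ and $\Lambda=\Gamma^TP_{22}$. This is a factorization of $L=\Gamma^TB^TP$. At $x=(\xi,G\xi)$ we have $Kx=0$, $Lx=0$ and $Px=(\Pi\xi,0)$, where $\Pi=P_{11}-P_{12}P_{22}^{-1}P_{21}\succ0$. The GARE gives $2\xi^T\Pi Z\xi=-x^TQx<0$ for $\xi\neq0$. Hence $Z$ is Hurwitz.

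ii). Pairs with $\operatorname{rank}\Lambda=z$ and $p\ne0$ are dense, so the gains they produce are dense in $\mathbb R^{z\times n}$. These gains form a semialgebraic set, whose complement is therefore null. The map $D\mapsto L(D)$ is analytic on the connected set $\mathcal A_z$. Its derivative at $0$ is the isomorphism $D\mapsto D^TP_0$. It is thus a local diffeomorphism outside a null set, and preimages of null sets are null.

iii). Put $N_\Lambda=\det(\Lambda\Lambda^T)(I-\Lambda^\dagger\Lambda)$. For full-row-rank $\Lambda$, this is a polynomial in $\Lambda$ whose range is $\ker\Lambda$. Let $p=\det(\mathcal C\mathcal C^T)$, where $\mathcal C$ is the controllability matrix of $(Z,A_{12}N_\Lambda)$.

Choose $\Lambda$ whose kernel contains a vector $v$ with $A_{12}v\ne0$. Heymann's lemma [22] gives $G$ such that $(A_{11}+A_{12}G,A_{12}v)$ is controllable. Thus $p\not\equiv0$, and ii) applies. When $p\ne0$, a substitution $G\mapsto G+N_\Lambda G'$ makes $Z$ Hurwitz without changing $L$.

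iv). The matrix $K(D)B=R^{-1}B^TP(D)B$ is invertible, which proves the second claim by continuity. It also shows that $K_0$ has rank $m$. Choose $\bar D_j$ such that $K_0[\bar D_1,\dots,\bar D_N]$ has rank $m$. Then $C\succ0$ for $D_j=t\bar D_j$ and small $t>0$. The analytic function $\det C$ is therefore nonzero almost everywhere. $\square$

**Theorem 2.** Suppose that $C\succ0$, that $L_1,\dots,L_N$ are minimum phase, and that

$$\operatorname{rank}[B,D_1,\dots,D_N]=n. \tag{8}$$

Then Algorithm 1 returns the expert's $Q$, $R$ and $L_1,\dots,L_N$. These hypotheses hold:

a). for almost every admissible family with all $z_j<m$ and $\sum_{j\ge1}z_j\ge\max(m,n-m)$;

b). for every family satisfying (8) whose channels $D_1,\dots,D_N$ are close enough to an admissible $\epsilon B$, $\epsilon>0$.

**Proof:** Step 1 is exact by Theorem 1. The true $U_j$ is feasible in (7) by (3) and (4). Any feasible matrix has the form $U=U_j+\operatorname{diag}(y,0)$. Take a factorization of $L_j$ with $Z$ Hurwitz. At $x=(\xi,G\xi)$,

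$$0\le x^T\mathcal M_j(U)x=-\xi^T(Z^Ty+yZ)\xi .$$

It follows that $y\succeq0$, so $U_j$ is the unique minimizer. Step 3 is exact because $B^T\mathcal M_j(U_j)=\Lambda_j^TL_j$ and $\Lambda_j^T$ has full column rank. Step 4 is exact by (4), (8) and the nominal GARE. Cases a) and b) follow from Lemma 1 and the openness of the minimum-phase property. $\square$

### B. Uniqueness of solution

Theorem 2 does not yet exclude competing intents, whose worst-case gains may fail to be minimum phase. Let $\mathcal F(L)$ be the set of pairs $(Y,E)$ satisfying

$$Y=Y^T,\quad YB=0,\quad EB=0,\quad A^TY+YA+(L+E)^T(L+E)=L^TL. \tag{9}$$

Suppose that $\tilde\theta\in\mathcal I$ and $\tilde R=R$. Put $Y_0=\tilde P_0-P_0$, and for $j\ge1$ put $Y_j=\tilde U_j-U_j$ and $E_j=\tilde L_j-L_j$. Subtracting (2)–(4) for the two intents gives

$$Y_0B=0,\quad \tilde Q=Q-A^TY_0-Y_0A,\quad (Y_j,E_j)\in\mathcal F(L_j),\quad Y_0D_j=E_j^T-Y_jD_j. \tag{10}$$

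Consequently $\tilde\theta\in\mathcal T$ if $Y_0D_j=0$ for all $j$.

**Lemma 2.** i). Suppose that $L$ has a zero matrix with distinct eigenvalues $\lambda_i$ such that $\lambda_i+\lambda_k\ne0$ for all $i,k$. Then $\mathcal F(L)$ is finite.

ii). If $L^*$ is minimum phase, there is $\delta>0$ with the following property. If $\|L-L^*\|<\delta$, $(Y,E)\in\mathcal F(L)$ and $\|E\|<\delta$, then $Y=0$ and $E=0$.

**Proof:** Write $Y=\operatorname{diag}(y,0)$ and $E=[e,0]$. Evaluating (9) at $x=(\xi,G\xi+\eta)$ for arbitrary $\xi,\eta$ gives

$$yA_{12}+e^T\Lambda=0,\qquad Z^Ty+yZ+e^Te=0 .$$

With $H=A_{12}\Lambda^\dagger$, this implies

$$e=-H^Ty,\qquad Z^Ty+yZ+yHH^Ty=0. \tag{11}$$

i). By (11), $\ker y$ is $Z$-invariant, and $Z$ has finitely many invariant subspaces. Fix one as the kernel. In an adapted orthonormal basis, $y=\operatorname{diag}(0,y_2)$ with $y_2$ invertible, and $Z$ is block upper triangular. Let $Z_2$ be its last diagonal block and $H_2$ the last block row of $H$. Then

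$$Z_2y_2^{-1}+y_2^{-1}Z_2^T+H_2H_2^T=0 .$$

The eigenvalue condition makes the solution of this Lyapunov equation unique. So the kernel determines $y$, and $y$ determines $e$.

ii). Equation (11) gives $(Z-\frac12He)^Ty+y(Z-\frac12He)=0$. Use the factorization (6), starting from one with Hurwitz zero matrix. For small $\delta$, the matrix $Z-\frac12He$ is Hurwitz. Hence $y=0$ and $e=0$. $\square$

We now state the main result. The comparison is global: $\tilde\theta$ need not be close to $\theta$.

**Theorem 3.** Fix any controllable $(A,B)$ and any intent $\theta$. Then $\mathcal I=\mathcal T$ in each of the following cases.

i). $N\ge1$, and $D_1,\dots,D_N$ lie in a sufficiently small neighborhood of an admissible $\epsilon B$, $\epsilon>0$.

ii). $N\ge2$, all $z_j\le m$, $\sum_{j\ge1}z_j\ge m$, and $(D_1,\dots,D_N)$ lies outside a null subset of $\mathcal A_{z_1}\times\dots\times\mathcal A_{z_N}$.

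In both cases, the intent is identified if and only if the rank condition (8) holds.

**Proof:** The last statement follows from $\mathcal I=\mathcal T$ and Proposition 1. It remains to prove $\mathcal I\subseteq\mathcal T$.

**i). Channels near the input.** Let $\tilde\theta\in\mathcal I$. Lemma 1 iv) and Theorem 1 give $\tilde R=R$. Along any trajectory of $\dot x=Ax+Bu$, the GARE of $\tilde\theta$ implies

$$\frac{d}{dt}\,x^T\tilde P_jx\le\|K_jx\|_R^2+2u^TRK_jx .$$

The right side does not depend on $\tilde\theta$. Integrate along the minimum-energy trajectory from $0$ to an arbitrary state in unit time. This gives $0\preceq\tilde P_j\preceq cI$, with one constant $c$ for all such $\tilde\theta$ and all $D_j$ near $\epsilon B$.

Since $B^T(\tilde P_j-P_j)=0$,

$$E_j=(D_j-\epsilon B)^T(\tilde P_j-P_j).$$

Thus $E_j\to0$ as $D_j\to\epsilon B$, uniformly in $\tilde\theta$. The gain $L(\epsilon B)$ is minimum phase by Lemma 1 i). On a small enough neighborhood, Lemma 2 ii) gives $Y_j=0$ and $E_j=0$. By (10), $\tilde\theta\in\mathcal T$.

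**ii). Almost every family.** We use the following facts about semialgebraic sets [23]. They are closed under projection, and one that is not null has an interior point. A semialgebraic family of nonempty sets has a semialgebraic selection, which on an open parameter set is continuous on some open ball. Admissibility and membership in $\mathcal I$ are semialgebraic conditions.

*Step 1: A continuous family of competitors.* Almost every family has $C\succ0$. The eigenvalue condition of Lemma 2 i) is the nonvanishing of a polynomial in $G$, and pole placement shows that this polynomial is nonzero. By Lemma 1 ii), the condition holds for every $L_j$ in almost every family.

Suppose the claim fails. After relabeling the channels, there is a non-null semialgebraic set of families that have both properties and admit some $\tilde\theta\in\mathcal I$ with

$$Y_0D_1\ne0. \tag{12}$$

It contains a product of open balls $O_1\times\dots\times O_N$ on which such a $\tilde\theta$ can be chosen continuously. By (F1), all matrices in (10) are continuous there.

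*Step 2: The error is linear in the channel.* The pair $(Y_j,E_j)$ lies in the finite set $\mathcal F(L(D_j))$. By continuity, it cannot change when only the other channels move. Hence (10) shows that $Y_0D_j=\Xi_j(D_j)$ depends on $D_j$ alone. Since $Y_0$ is symmetric and $Y_0B=0$,

$$D_2^T\,\Xi_1(D_1)=\Xi_2(D_2)^TD_1,\qquad B^T\Xi_j=0. \tag{13}$$

Choose $n$ points of $O_2$ whose first columns form an invertible matrix $V$. Let $\Theta$ collect the first columns of their images under $\Xi_2$. The first rows of (13) give $V^T\Xi_1(D_1)=\Theta^TD_1$. So the constant matrix $J=V^{-T}\Theta^T$ satisfies

$$Y_0D_1=JD_1\ \ (D_1\in O_1),\qquad JB=0,\qquad B^TJ=0. \tag{14}$$

Here $JB=0$ because $B^T\Theta=0$, and $B^TJ=0$ because $B^TJD_1=0$ on an open set. We do not need $J$ to be symmetric.

*Step 3: Continuation to small channels.* Put $F=A-BK_0$ and $\Sigma=BR^{-1}B^T$. For $D\in\mathbb R^{n\times z_1}$, consider the following equation for symmetric $X$:

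$$F^TX+XF-X\Sigma X+(P_0+J+X)DD^T(P_0+J+X)^T=0. \tag{15}$$

It has the form in (F1), with closed-loop matrix $F-\Sigma X+DD^T(P_0+J+X)^T$. The channels in $\mathcal A_{z_1}$ for which it has a stabilizing solution $X(D)$ form an open set containing $0$. Let $\mathcal O$ be the connected component of $0$.

Take $D_1\in O_1$, fix the other channels, and let $\tilde\theta$ be the chosen competitor. For $0\le t\le1$, the channel $D=tD_1$ is admissible for both intents. Set $X=\tilde P(D)-\tilde P_0$. By (14), $\tilde P(D)D=(P_0+J+X)D$. Subtracting the two GAREs of $\tilde\theta$ therefore shows that $X$ solves (15). Its closed-loop matrix is the Hurwitz matrix $A-B\tilde K(D)+D\tilde L(D)$. Hence $O_1\subseteq\mathcal O$ and $X(D_1)=\tilde U_1$.

On $\mathcal O$, define the analytic functions

$$Y(D)=X(D)-\big(P(D)-P_0\big),\qquad E(D)=D^T\big(J+Y(D)\big)^T .$$

We have $Y(D)B=0$ on $O_1$, and hence on all of $\mathcal O$. By (14), also $E(D)B=0$. The matrix $P(D)-P_0$ solves (15) with $J$ replaced by $0$. Subtracting the two equations gives

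$$\big(Y(D),E(D)\big)\in\mathcal F\big(L(D)\big),\qquad D\in\mathcal O .$$

*Step 4: Contradiction.* Choose $D^*=B\Gamma\in\mathcal O$, with $\Gamma$ small and of full column rank. Then $L(D^*)$ is minimum phase. Also $E(D^*)=0$, because $(J+Y(D^*))B=0$. Lemma 2 ii) gives $Y(D)=0$ and $E(D)=0$ for all $D$ near $D^*$. Thus $JD=0$ on an open set, so $J=0$. By (14), this contradicts (12). $\square$

### C. Number of demonstrations

**Corollary 1.** With channels of width at most $m$, the least number of demonstrations that identifies $\theta$, the nominal one included, is exactly $\lceil n/m\rceil$.

**Proof:** By Proposition 1, condition (8) is necessary, and it requires $(N+1)m\ge n$. If that inequality holds, families satisfying (8) exist arbitrarily near $\epsilon B$. Theorem 3 i) then applies. $\square$

**Remark 1.** An intent has $r=\frac{n(n+1)}2+\frac{m(m+1)}2$ parameters, while a gain has $mn$ entries. By invariance of domain, any fixed collection of linear-quadratic problems that distinguishes an open set of intents needs more than $n/(2m)$ demonstrations. Using wider channels, or even changing $A$ and $B$, can therefore save at most a factor of two.

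The nominal demonstration and the width restriction can be dropped at the price of more demonstrations. The dimension count below is of the kind used by Sontag [24].

**Corollary 2.** Let $N>r$ and let the widths be arbitrary. For almost every admissible family, $K_1,\dots,K_N$ alone determine $\theta$.

**Proof:** Fix $\tilde\theta\ne\theta$. The channels of width $z$ admissible for both intents form a connected open set, on which $\tilde K-K$ is analytic. If this function vanished identically, the intents would agree on all small single-column channels, including $0$. This contradicts Theorem 3 ii) with $n$ such channels. So its semialgebraic zero set has dimension at most $nz-1$.

The tuples $(\tilde\theta,D_1,\dots,D_N)$ with $\tilde\theta\neq\theta$ and equal gains therefore form a semialgebraic set of dimension at most $r+\sum_j(nz_j-1)<\sum_jnz_j$. Its projection onto the channels is null. $\square$

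## V. Nonlinear Expert-Learner Zero-Sum Games

### A. Nonlinear target optimal control

Consider the plants

$$\dot x=f(x)+g(x)u+k_j(x)d,\qquad f(0)=0,\quad k_0=0 .$$

Let $A=f'(0)$ and $B=g(0)$ be as in Section II, and put $D_j=k_j(0)$. An intent is now a pair $(q,R)$ with $R\succ0$ and $q(x)=x^TQx+O(\|x\|^3)$, $Q\succ0$. The running cost is $q(x)+u^TRu-d^Td$. The Hamilton–Jacobi–Isaacs equation is

$$q+f^T\nabla V_j-\|u_j\|_R^2+\|w_j\|^2=0,\qquad u_j=-\tfrac12R^{-1}g^T\nabla V_j,\quad w_j=\tfrac12k_j^T\nabla V_j. \tag{16}$$

If $D_j$ is admissible for $(Q,R)$, the stable manifold theorem gives a unique local solution $V_j=x^TP_jx+O(\|x\|^3)$. It is smooth for smooth data and analytic for analytic data [25], [26].

The learner knows $f,g,k_j$ and the feedbacks $u_j$, but not the worst disturbances $w_j$. Statements about analytic functions refer to a neighborhood of the origin. Equality of two analytic costs there extends to any connected common domain.

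Suppose that a second intent has the same $R$ and the same feedbacks. Put $\phi_j=\tilde V_j-V_j$ and $\chi_j=\phi_j-\phi_0$. Then (16) gives

$$g^T\nabla\phi_j=0,\qquad \tilde q=q-f^T\nabla\phi_0,\qquad f^T\nabla\chi_j=-(\tilde w_j-w_j)^T(\tilde w_j+w_j). \tag{17}$$

Call $L$ *nonresonant* if, for each $s\ge1$, it has a zero matrix $Z$ such that $p\mapsto(Z\xi)^T\nabla p$ is injective on homogeneous polynomials of degree $s$. A minimum-phase gain is nonresonant, since a polynomial that is constant along trajectories tending to $0$ is constant. In particular, the determinant of this map is a nonzero polynomial in $G$. Applying Lemma 1 ii) for each $s$ shows that $L(D)$ is nonresonant for almost every $D\in\mathcal A_z$, $z\le m$.

**Lemma 3.** In (17), suppose that the data are analytic and that $\tilde L_j=L_j$ is nonresonant. Then $\chi_j=0$.

**Proof:** Otherwise, let $p$ be the lowest nonzero homogeneous term of $\chi_j$, of degree $s$. The identity $g^T\nabla\chi_j=0$ gives $B^T\nabla p=0$, so $p$ depends only on $\xi$.

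We have $\tilde w_j+w_j=2L_jx+O(\|x\|^2)$, and $L_j$ has full row rank. The zero set of $\tilde w_j+w_j$ is therefore a manifold with tangent space $\ker L_j$ at the origin. By (17), $f^T\nabla\chi_j$ vanishes on it.

Use the factorization for degree $s$. For any $x=(\xi,G\xi)$, take a curve $tx+O(t^2)$ in this manifold. The coefficient of $t^s$ in $f^T\nabla\chi_j$ along the curve is $(Z\xi)^T\nabla p(\xi)$, which must vanish. Nonresonance gives $p=0$, a contradiction. $\square$

### B. The identified set

A *common first integral* is an analytic function $\phi$ with $g^T\nabla\phi=0$ and $k_j^T\nabla\phi=0$ for all $j$.

**Theorem 4.** Let $f,g,q$ be analytic, and let $k_1,\dots,k_N$ be analytic single-column channels, with $N\ge\max(2,m)$. Suppose that $(D_1,\dots,D_N)$ is admissible and lies outside a null set that depends only on $(A,B,Q,R)$.

i). An analytic intent yields the feedbacks $u_0,\dots,u_N$ if and only if it equals $(q-f^T\nabla\phi,\ R)$ for a common first integral $\phi=O(\|x\|^2)$.

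ii). The intent is identified if and only if every common first integral is constant. This holds, in particular, if the columns of $g,k_1,\dots,k_N$ and their iterated Lie brackets span $\mathbb R^n$ at the origin.

**Proof:** i). Exclude the null set of Theorem 3 ii) and the families in which some $L_j$ fails to be nonresonant. Equal feedbacks have equal linear parts. Theorem 3 and Proposition 1 therefore give $\tilde R=R$ and $\tilde L_j=L_j$.

By Lemma 3 and (17), $\phi_j=\phi_0$ and $(\tilde w_j-w_j)(\tilde w_j+w_j)=0$. Both factors are scalar analytic functions, and the second has a nonzero linear part. Hence $\tilde w_j=w_j$, that is, $k_j^T\nabla\phi_0=0$. Take $\phi=\phi_0$.

Conversely, $V_j+\phi$ solves (16) for the modified cost, with the same $u_j$. Its quadratic part is the stabilizing solution, as in Proposition 1.

ii). Sufficiency follows from i). If $\psi$ is a nonconstant common first integral, put $\phi=(\psi-\psi(0))^3$. This choice leaves $Q$ unchanged. If $f^T\nabla\phi$ were zero, the lowest homogeneous term of $\phi$ would be constant along all trajectories of $\dot x=Ax+Bu$, contrary to controllability. So the modified cost differs from $q$. Finally, a common first integral is annihilated by all the Lie brackets, and is constant if they span $\mathbb R^n$. $\square$

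### C. Identification from two demonstrations

A state-dependent channel can do the work of many constant ones. Part i) below uses a channel fixed in advance. Part ii) chooses it after the nominal demonstration, and gives a global conclusion without analyticity. Let $g_1,\dots,g_m$ be the columns of $g$.

**Theorem 5.** Let $N=1$ and let $\epsilon B$ be admissible, $\epsilon>0$.

i). Let $f,g,q$ be analytic, and take

$$k_1=\epsilon\,[\,g_1+f,\ g_2,\ \dots,\ g_m\,].$$

Then $u_0$ and $u_1$ determine $(q,R)$ among all analytic intents.

ii). Let $f,g$ be smooth on an open set $\Omega\ni0$, and take

$$k_1=\epsilon\,\big[\,g,\ \|u_0\|^2h\,\big],\qquad h=f+gu_0 .$$

Consider the smooth intents whose state cost is positive on $\Omega\setminus\{0\}$ and whose two value functions extend to smooth solutions of (16) on $\Omega$. Suppose that the expert's intent is one of these, and that:

- $V_0$ is a proper map of $\Omega$ onto an interval $[0,c^*)$, $c^*\le\infty$;
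- the set $\{u_0=0\}$ has empty interior;
- $\|u_1-u_0\|_R^2\le q/2$ on $\Omega$.

Then $u_0$ and $u_1$ determine $R$ and determine $q$ on all of $\Omega$ within this class.

**Proof:** In both parts, $D_1D_1^T=\epsilon^2BB^T$, so $C\succ0$. Theorem 1 gives $\tilde R=R$, and (17) applies.

i). We have $\tilde L_1=\epsilon RK_1=L_1$, and this gain is minimum phase by Lemma 1 i). Lemma 3 gives $\phi_1=\phi_0$. The vector $\tilde w_1-w_1$ has first entry $\frac\epsilon2f^T\nabla\phi_0$, and its other entries vanish. By (17), the product of $f^T\nabla\phi_0$ and the first entry of $\tilde w_1+w_1$ is zero. That entry has a nonzero linear part. Hence $f^T\nabla\phi_0=0$ and $\tilde q=q$.

ii). Write $\chi=\chi_1$. The first $m$ entries of $w_1$ and $\tilde w_1$ agree, so

$$f^T\nabla\chi=-\tfrac{\epsilon^2}4\|u_0\|^4\,\big(h^T\nabla\phi_1\big)\,\big(h^T\nabla(V_1+\tilde V_1)\big). \tag{18}$$

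Suppose that $\chi(x_1)>0$. Choose $c$ with $V_0(x_1)<c<c^*$. For small $\lambda>0$, the function

$$\chi-\frac{\lambda V_0}{c-V_0}$$

is positive at $x_1$, is zero at the origin, and tends to $-\infty$ as $V_0\uparrow c$. By properness, it attains its maximum over $\{V_0<c\}$ at some $x^*\ne0$. There $\nabla\chi=\mu\nabla V_0$ with $\mu>0$.

Since $g^T\nabla\chi=0$, we get $u_0(x^*)=0$. Then (18) gives $f^T\nabla\chi=0$ at $x^*$, whereas (16) gives $f^T\nabla\chi=-\mu q(x^*)<0$. This contradiction proves $\chi\le0$. The same argument applies to $-\chi$, so $\chi=0$.

Next, (16) gives

$$h^T\nabla V_1=-q-\|w_1\|^2-\|u_0\|_R^2+\|u_1-u_0\|_R^2,$$

and likewise for $\tilde V_1$. Hence $h^T\nabla(V_1+\tilde V_1)\le-\tilde q<0$ away from the origin. Wherever $u_0\ne0$, equation (18) now yields

$$0=h^T\nabla\phi_1=f^T\nabla\phi_0=q-\tilde q .$$

Such points are dense, so $\tilde q=q$ on $\Omega$. $\square$

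**Remark 2.** In part i), the adversary perturbs the inputs, and its first component also rescales the drift. One such experiment serves every analytic intent with $\epsilon^2R\prec I$. The bound in Remark 1 does not apply, because a nonlinear feedback carries more than $mn$ numbers. For any smooth intent and small $\epsilon$, the three conditions of part ii) hold at least on a small sublevel set of $V_0$. Indeed, $K_0$ has full row rank and $K_1\to K_0$ as $\epsilon\to0$.

## VI. Examples

Both examples use exact arithmetic, with $R=1$ and

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

The nominal gain is $K_0=\big[\sqrt{Q_{11}},\ (Q_{22}+2\sqrt{Q_{11}})^{1/2}\big]$, which does not depend on $Q_{12}$.

### A. Result of Algorithm 1

The learner observes $K_0=[4,3]$, and $K_1=[5,6]$ for $D_1=[-0.14,\ 0.95]^T$. Step 1 gives $M=-12.5$ and $C=25$, so $R=1$. In Step 2,

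$$U=\begin{bmatrix}a&1\\1&3\end{bmatrix},\qquad \mathcal M_1(U)=\begin{bmatrix}9&18-a\\18-a&25\end{bmatrix}.$$

The feasible interval is $3\le a\le33$, so $a=3$. Step 3 gives $L_1=[3,5]$. Step 4 gives $P_0D_1=[2.47,\ 2.29]^T$ and

$$P_0=\begin{bmatrix}9.5&4\\4&3\end{bmatrix},\qquad Q=\begin{bmatrix}16&2.5\\2.5&1\end{bmatrix}.$$

Substitution confirms that $P_0$ and $P_0+U$ are the stabilizing solutions of (2). The only other value with $\operatorname{rank}\mathcal M_1(U)=1$ is $a=33$. It gives $Q_{12}=-145/14$ and an indefinite $Q$. The intent is therefore identified.

### B. Failure with one generic channel

Let $D_1=[0.1,\ -0.3]^T$, so that (8) holds. The weights and stabilizing solutions

$$Q^\pm=\begin{bmatrix}3.99&\mp0.93\\\mp0.93&4.51\end{bmatrix},\qquad P_1^\pm=\begin{bmatrix}6\pm1&2\\2&3\end{bmatrix}$$

give the same $K_0$ and the same $K_1=[2,3]$. Their hidden gains are $L_1^\pm=[\pm0.1,\ -0.7]$.

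The ambiguity persists for the fixed intent $(Q^+,1)$ and all nearby channels $[d_1,d_2]^T$. If $L_1=[l_1,l_2]$, subtract $2l_1/d_1$ from the first diagonal entry of $P_1$ and define $\tilde Q$ by (2). This reverses $l_1$ and preserves $K_1$ and the diagonal of $Q$. Positivity and stability persist by continuity. Thus the hypothesis $N\ge2$ in Theorem 3 ii) cannot be removed in general.

## VII. Conclusion

The non-uniqueness of zero-sum game IRL disappears when one expert is observed against sufficiently varied adversaries. For generic channels of the widths considered here, the exact condition is that the actuators and the adversaries together span the state space. For suitably chosen channels, convex programs recover the cost. For nonlinear plants, two demonstrations determine an analytic cost completely.

All results assume exact observations and an expert who adapts to each channel while keeping its intent. The nonlinear results establish uniqueness but do not give an algorithm. Estimation from noisy demonstrations, and the exact count for channels wider than the input, remain open.
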